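\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\begin{document}
\title{Obstructions to approximate controllability of weakly non-degenerate
quantum systems with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite dimensional quantum systems with a dipolar and a
polarizability term, whose Hamiltonians have a common domain and whose free
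spectrum is positive, simple and discrete. Boussa\"id, Caponigro and Chambrion
proved that, for weakly-coupled systems of this kind, a weakly non-degenerate
chain of connectedness allows approximate transfers between all eigenstates. We
determine what else such a chain allows. Up to a phase, the closure of the set
of propagators is given by a tensor product of free fermion systems and finite
dimensional minuscule representations. Every infinite dimensional product occurs
with on--off controls, for a system that three control values make approximately
controllable. For any two eigenstates, either all their superpositions can be
approached, or no state reached from an eigenstate has fidelity above $1/2$ with
their balanced superposition. If, besides the chain, there is a single
non-resonant transition, the system is simultaneously approximately controllable.
\end{abstract}

\section{INTRODUCTION}

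\subsection{Control of quantum systems}

When the action of an electric field of intensity $u$ is expanded to second
order, a particle confined to a domain $\Omega$ obeys
\begin{equation}\label{EQ_pde}
\ii\frac{\partial\psi}{\partial t}=(-\Delta+V)\psi+u(t)W_1\psi+u^2(t)W_2\psi .
\end{equation}
Here $W_1$ is the dipolar potential and $W_2$ the polarizability. Boussa\"id,
Caponigro and Chambrion \cite{BCC} study \eqref{EQ_pde} with on--off controls,
that is, controls with values in $\{0,\delta\}$. They assume that any two energy
levels are linked by a chain of transitions. If the frequency of each of these
transitions occurs nowhere else in the spectrum then, for almost every $\delta$,
any unitary operator can be approached on finitely many eigenstates
\cite[Theorem 2]{BCC}. If the frequencies may be repeated on disjoint pairs of
levels, the chain is called weakly non-degenerate. The conclusion is then only
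that each eigenstate can be steered close to any other \cite[Theorem 3]{BCC}.

The purpose of this paper is to find how far this second conclusion can be
improved. Two particles that do not interact give an elementary obstruction,
since a product state remains a product. We give the complete list of
obstructions, and we show that all of them occur.

The first theorem of \cite{BCC} rests on the non-resonant chains of \cite{BCCS},
and the second on the periodic controls of \cite{periodic}. Related work provides
the Lie--Galerkin condition \cite{multi}, applies it to the polarizability term
\cite{projections}, and reduces bilinear systems to two or three control values
\cite{switching}. These results do not describe the systems that fail to be
controllable. The survey \cite[Propositions 5 and 9]{survey} states simultaneous
controllability with a notion of non-degeneracy that allows repetitions on
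disjoint pairs. Section~\ref{SEC_rectangle} shows that these two statements do
not hold as worded. The theorem of \cite{BCCS} that they summarize is not
affected.

In finite dimension, uncontrollable systems have been analyzed through
subalgebras of $\mathfrak{su}(n)$ in \cite{PST,ZSH}, and completely for three
levels in \cite{KP}. There the structure theory of compact Lie algebras is
available from the start. Here the generators are unbounded, and the main task is
to produce a root system. We borrow the use of strongly closed groups of
propagators from \cite{Keyl}, frequency selection by averaging from
\cite{BCCS,periodic}, and the passage to higher norms by interpolation from
\cite{weakly,BCC}. The last, algebraic, step follows the theory of locally finite
root systems and Lie algebras \cite{LN,NS}.

\subsection{Framework and notations}

Let $H$ be a separable infinite dimensional Hilbert space. We study
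\begin{equation}\label{EQ_main}
\dot\psi=A_{u(t)}\psi,\qquad A_v:=A+vB+v^2C,
\end{equation}
where $u$ is piecewise constant with values in a set $U\subset\R$ containing $0$.
The \emph{propagators} are the finite products of operators $e^{tA_v}$ with
$t\geq0$ and $v\in U$. We write $H_s=D(|A|^s)$ and $\|\psi\|_s=\||A|^s\psi\|$.

\begin{assumption}\label{ASS_1}
The number $k\geq0$ and the operators $A,B,C$ satisfy the following.
\begin{enumerate}
\item $A$ is skew-adjoint and $A\phi_j=-\ii\lambda_j\phi_j$ for a Hilbert basis
$(\phi_j)_{j\geq1}$, with $0<\lambda_1<\lambda_2<\cdots$ and
$\lambda_j\to\infty$.
\item For every real $v$, $A_v$ is skew-adjoint with domain $D(A)$, and
$D(|A_v|^{k/2})=H_{k/2}$.
\item For every real $v$ there is $c_v\geq0$ such that
$\|e^{tA_v}\psi\|_{k/2}\leq e^{c_v|t|}\|\psi\|_{k/2}$ for $t\in\R$ and
$\psi\in H_{k/2}$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 1]{BCC}. Indeed, item 3 is
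\cite[Proposition 8]{BCC}, negative times being reduced to positive ones by
complex conjugation of the coordinates. For $k=0$ item 3 is void. An exponent $r$
is \emph{admissible} if $r=0$ or $0<r<k/2$. The linear span $\cD$ of the $\phi_j$
is a core for every $A_v$, because the graph norms of $A$ and $A_v$ are
equivalent.

Given $\delta\neq0$, a \emph{transition} is a pair of distinct levels $p,q$ with
$\langle\phi_p,(B+\delta C)\phi_q\rangle\neq0$. Its \emph{gap} is
$|\lambda_p-\lambda_q|$. It is \emph{non-resonant} if no other transition has the
same gap, and \emph{weakly non-degenerate} if every other transition with the
same gap is disjoint from it. The next assumption is that of
\cite[Theorem 3]{BCC}.

\begin{assumption}\label{ASS_2}
The set $U$ contains $0$ and some $\delta\neq0$ for which there is a \emph{weakly
non-degenerate chain of connectedness}, that is, a set $S$ of weakly
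non-degenerate transitions forming a connected graph on $\N=\{1,2,\ldots\}$.
\end{assumption}

The system is \emph{simultaneously approximately controllable in $H_r$} if, for
every $\varepsilon>0$ and every finite family $\psi_1,\ldots,\psi_N$ in $H_r$,
orthonormal in $H$, some propagator $\Upsilon$ satisfies
$\|\Upsilon\phi_j-\psi_j\|_r<\varepsilon$ for $j\leq N$.

We now describe the objects of the classification. A nontrivial irreducible
representation of a finite dimensional complex simple Lie algebra is
\emph{minuscule} if every coroot has its eigenvalues in $\{0,\pm1\}$. By
\cite[Ch.~VIII, \S7.3]{Bourbaki}, these are the exterior powers for
$\mathfrak{sl}_n$, the spin representation of $\mathfrak{so}_{2n+1}$, the
half-spin representations of $\mathfrak{so}_{2n}$, the defining representations
of $\mathfrak{so}_{2n}$ and $\mathfrak{sp}_{2n}$, and the representations of
dimension $27$ of $\mathfrak e_6$ and $56$ of $\mathfrak e_7$.

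For a countable set $J$, the fermionic Fock space over $J$ has an orthonormal
basis $(e_I)$ indexed by the finite subsets of $J$. We denote its creation and
annihilation operators by $a_j^*$ and $a_j$. The \emph{quadratic monomials} are
$a_j^*a_l^*$, $a_ja_l$ and $a_j^*a_l$, for $j\neq l$.

\begin{definition}
An \emph{elementary model} is one of the following Hilbert spaces, together with
an orthonormal basis, a reference vector in this basis, and a family of
\emph{ladder operators}.
\begin{itemize}
\item[($\mathsf F$)] A minuscule representation, unitary for the compact real
form. The basis consists of weight vectors, the reference vector has lowest
weight, and the ladder operators are the root vectors of norm one.
\item[($\mathsf B$)] The Fock space, with the $a_j$, the $a_j^*$ and the
quadratic monomials.
\item[($\mathsf D$)] The closed span of the $e_I$ with $|I|$ even, with the
quadratic monomials.
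\item[($\mathsf A$)] For a partition of $J$ into nonempty sets $J_-$ and $J_+$,
the closed span of the $e_I$ with $|I\cap J_-|=|I\cap J_+|$, with the quadratic
monomials that conserve $|I\cap J_-|-|I\cap J_+|$.
\end{itemize}
In the last three cases $J$ is infinite and the reference vector is
$e_\emptyset$.

A \emph{model} is the tensor product of a finite or countable family of
elementary models. Its basis consists of the products of basis vectors in which
all but finitely many factors are reference vectors. Its ladder operators are
those of the factors. Its \emph{group} $\cK$ is generated by the operators
$\exp(zE-\bar zE^*)$, for $z\in\C$ and $E$ a ladder operator.
\end{definition}

If $J_-$ or $J_+$ has $n$ elements, ($\mathsf A$) is the space
$\bigwedge^n\ell^2$ of $n$ fermions. For $n=1$ it is $\ell^2$, and its ladder
operators are, up to signs, all the off-diagonal matrix units. We call this one
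the \emph{standard model}. Its group is $\bigcup_N SU(N)$.

\begin{definition}\label{DEF_type}
System \eqref{EQ_main}, with control set $U$, \emph{has the type} of a given
model if $H$ can be unitarily identified with this model in such a way that each
$\phi_j$ is a multiple of a basis vector and
\begin{enumerate}
\item[(T1)] every propagator is a strong limit of operators $e^{\ii\theta}g$ with
$\theta\in\R$ and $g\in\cK$;
\item[(T2)] for every $g\in\cK$, $N\in\N$, $\varepsilon>0$ and admissible $r$,
some propagator $\Upsilon$ satisfies $\|\Upsilon\phi_j-g\phi_j\|_r<\varepsilon$
for $j\leq N$.
\end{enumerate}
\end{definition}

\subsection{Main results}

\begin{thm}\label{THE_class}
Under Assumptions \ref{ASS_1} and \ref{ASS_2}, system \eqref{EQ_main} has the
type of some model.
\end{thm}

\begin{thm}\label{THE_dich}
Under Assumptions \ref{ASS_1} and \ref{ASS_2}, each pair of distinct levels $p,q$
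satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] From any eigenstate, one can approach every unit vector of
$\mathrm{span}(\phi_p,\phi_q)$ in every admissible norm $\|\cdot\|_r$.
\item[(b)] For every propagator $\Upsilon$ and every $j$,
\begin{equation}\label{EQ_bound}
|\langle\phi_p,\Upsilon\phi_j\rangle|+|\langle\phi_q,\Upsilon\phi_j\rangle|\leq1 .
\end{equation}
\end{enumerate}
Every transition, degenerate or not, satisfies (a). If all pairs satisfy (a), the
system is simultaneously approximately controllable in $H_r$ for every admissible
$r$. This is the case if at least one transition is non-resonant. It is also the
case if the gap of each element of $S$ is shared by finitely many transitions,
for instance if $\lambda_{j+1}-\lambda_j\to\infty$.
\end{thm}

In case (b), every state reached from an eigenstate is at distance at least
$\sqrt{2-\sqrt2}$ from $(\phi_p+\phi_q)/\sqrt2$. This lower bound is attained by
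$\phi_p$ itself.

\begin{thm}\label{THE_ex}
For every infinite dimensional model, there is a triple $(A,B,C)$, with $B$ and
$C$ bounded on every $H_s$, $s\geq0$, that satisfies Assumption \ref{ASS_1} and
\cite[Assumption 1]{BCC} for every $k>0$, and has the following properties.
\begin{enumerate}
\item[(i)] For every $\delta\neq0$, the system with $U=\{0,\delta\}$ satisfies
Assumption \ref{ASS_2} and has the type of the given model. If the model is not
the standard one, \eqref{EQ_bound} holds for some pair $p\neq q$.
\item[(ii)] If $U$ contains $0$ and two other values, the system is
simultaneously approximately controllable in $H_r$ for every $r\geq0$.
\end{enumerate}
\end{thm}

The method of \cite{BCC} removes the nonlinearity by using $u^2=\delta u$ for
on--off controls. By Theorem \ref{THE_ex}, under a weakly non-degenerate chain
this reduction can lose controllability for all amplitudes $\delta$ at once.

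\subsection{Content of the paper}

Section \ref{SEC_models} collects the properties of the models and proves the
inequality behind \eqref{EQ_bound}. In Section \ref{SEC_inf} we attach a group to
the system (Sections \ref{SEC_group} and \ref{SEC_aver}), extract a root system
from it (Section \ref{SEC_roots}), and prove the three theorems (Sections
\ref{SEC_ident} to \ref{SEC_real}). Section \ref{SEC_ex} treats \eqref{EQ_pde} on
a rectangle and on a triangle.

\section{PRELIMINARY RESULTS ON THE MODELS}\label{SEC_models}

\subsection{Roots and weights}

The ladder operators of a model are indexed, up to phases, by a root system
$\cR$, the direct sum of those of the factors. We write them $E_\alpha$, with
$E_{-\alpha}=E_\alpha^*$, and set $h_\alpha=[E_\alpha,E_{-\alpha}]$. In a Fock
factor, $a_j^*$ carries $\epsilon_j$, $a_j$ carries $-\epsilon_j$, and $e_I$ has
weight $\sum_{j\in I}\epsilon_j-\frac12\sum_{j\in J}\epsilon_j$. We use the
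notation, for $j\neq l$ in $J$,
\[
\mathsf A_J=\{\epsilon_j-\epsilon_l\},\quad
\mathsf D_J=\{\pm\epsilon_j\pm\epsilon_l\},\quad
\mathsf B_J=\mathsf D_J\cup\{\pm\epsilon_j\},\quad
\mathsf C_J=\mathsf D_J\cup\{\pm2\epsilon_j\}.
\]
The root systems of ($\mathsf B$) and ($\mathsf D$) are $\mathsf B_J$ and
$\mathsf D_J$. That of ($\mathsf A$) becomes $\mathsf A_J$ when $\epsilon_j$ is
replaced by $-\epsilon_j$ for $j\in J_-$.

Let $\fg$ be the complex span of the $E_\alpha$ and $h_\alpha$, and let $\xi$ be
the product of the reference vectors. For a finite set $F\subset\cR$, put
$\cR_F=\cR\cap\mathrm{span}\,F$, and let $\fg_F$ be the span of the $E_\alpha$
and $h_\alpha$ with $\alpha\in\cR_F$. The following facts are classical for
($\mathsf F$) \cite{Bourbaki}, follow from the anticommutation relations for the
Fock factors, and pass to tensor products.
\begin{enumerate}
\item[(M1)] $\fg_F$ is a finite dimensional semisimple Lie algebra with root
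system $\cR_F$, root vectors $E_\alpha$ and coroots $h_\alpha$.
\item[(M2)] The basis vectors have distinct weights, with values in $\{0,\pm1\}$
on the coroots. If a basis vector $x$ has weight $\mu$, then $E_\alpha x\neq0$ if
and only if $\mu(h_\alpha)=-1$, if and only if $\mu+\alpha$ is a weight. In that
case $E_\alpha x$ is a basis vector up to a phase, and we call it \emph{adjacent}
to $x$.
\item[(M3)] There are linearly independent \emph{simple} roots $\alpha_n$ such
that the $E_{\pm\alpha_n}$ generate $\fg$, and every basis vector is, up to a
phase, a product of operators $E_{\alpha_n}$ applied to $\xi$.
\end{enumerate}
For (M3), with $J=\N$, take the $a_{j+1}^*a_j$ together with $a_1^*$ in case
($\mathsf B$), or with $a_1^*a_2^*$ in case ($\mathsf D$). In case ($\mathsf A$),
enumerate $J_-$ and $J_+$ separately, and take these shifts within each part
together with the creation of the two first elements.

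The group $\cK$ contains a subgroup acting as $SU(2)$ on the plane of any two
adjacent basis vectors. By (M3), $\cK$ is therefore transitive on the unit
multiples of the basis vectors.

\begin{lemma}\label{LEM_standard}
Consider an infinite dimensional model.
\begin{enumerate}
\item[(i)] If any two distinct basis vectors are adjacent, the model is standard.
\item[(ii)] If a ladder operator has finite rank $d$, the factor in which it acts
is standard, and the product of the other factors has dimension $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Basis vectors that differ in two factors are not adjacent, so there is a
single factor. A non-standard Fock factor contains some $e_I$ with $|I|=4$, which
is not adjacent to $e_\emptyset$.

(ii) The rank is the product of the rank in the factor and of the dimension of
the other factors. This dimension is thus finite, and the factor is a Fock
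factor. If it were not standard, the monomial would act nontrivially on
infinitely many $e_I$, since the elements of $I$ outside the indices of the
monomial could be chosen in infinitely many ways.
\end{proof}

\subsection{An estimate on the orbit of the basis}

The proof below uses Kostant's quadratic equations for the orbit of an extremal
weight vector, see \cite{Lich}.

\begin{lemma}\label{LEM_casimir}
Let $x,y$ be distinct, non-adjacent basis vectors of a model. Then
$|\langle x,\psi\rangle|+|\langle y,\psi\rangle|\leq1$ for every $\psi\in\cK x$.
\end{lemma}

\begin{proof}
We first arrange that all the roots in each factor have the same length. Replace
$\mathfrak{sp}_{2n}$ acting on $\C^{2n}$ by $\mathfrak{sl}_{2n}$. A spin factor,
finite dimensional or not, is a Fock space over a set $J$. Identify it with the
even Fock space over $J\sqcup\{0\}$ by applying $a_0^*$ to the odd vectors. Then
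$a_j^*$ becomes $a_0^*a_j^*+a_j^*a_0$, and we replace the factor by this
half-spin factor. Both changes preserve the basis up to signs and the adjacency
relation, and they enlarge $\fg$.

Let $\psi=gx$ with $g\in\cK$. In the enlarged model, choose a finite set $F$ such
that $g$ is a product of exponentials of elements of $\fg_F$, and such that $F$
contains the roots along a path of adjacent vectors from $x$ to $y$. Normalize
the invariant form of $\fg_F$ by $|\alpha|^2=2$ for all roots, and let $\mu,\mu'$
be the weights of $x,y$ for $\fg_F$. Each step of the path reflects the weight,
so $|\mu|=|\mu'|$. By (M2), $\mu-\mu'$ is a nonzero element of the root lattice
and is not a root. This lattice is even, and its vectors of squared length $2$
are the roots. Hence $|\mu-\mu'|^2\geq4$.

For an orthonormal basis $(t_i)$ of the real span of the coroots of $\fg_F$, the
Casimir tensor
\[
Q=\sum_it_i\otimes t_i+\sum_{\alpha\in\cR_F}E_\alpha\otimes E_{-\alpha}
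\]
commutes with $g\otimes g$. One of $E_\alpha x$ and $E_{-\alpha}x$ vanishes, so
$Q(x\otimes x)=|\mu|^2x\otimes x$, and therefore
$Q(\psi\otimes\psi)=|\mu|^2\psi\otimes\psi$. The component along $x\otimes y$
reads
\[
\tfrac12|\mu-\mu'|^2\,\langle x,\psi\rangle\langle y,\psi\rangle
=\sum_{\alpha\in\cR_F}\langle x,E_\alpha\psi\rangle\langle y,E_{-\alpha}\psi\rangle .
\]
As $\alpha$ varies, the nonzero numbers $\langle x,E_\alpha\psi\rangle$ are, up
to phases, coordinates of $\psi$ along distinct basis vectors other than $x$ and
$y$. The same is true of $\langle y,E_{-\alpha}\psi\rangle$. The Cauchy--Schwarz
inequality gives
\[
2|\langle x,\psi\rangle|\,|\langle y,\psi\rangle|
\leq1-|\langle x,\psi\rangle|^2-|\langle y,\psi\rangle|^2 ,
\]
which is the claim.
\end{proof}

\section{INFINITE DIMENSIONAL SYSTEMS}\label{SEC_inf}

Assumption \ref{ASS_1} is in force throughout this section.

\subsection{A group of limits of propagators}\label{SEC_group}

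Consider the unitary operators $g$ such that $g$ and $g^{-1}$ are bounded on
$H_{k/2}$. By interpolation they are bounded on $H_r$ for admissible $r$. Let
$\Gamma$ be the set of those $g$ for which, for every admissible $r$, both $g$
and $g^{-1}$ lie in the closure of the set of propagators in the strong operator
topology of $H_r$.

\begin{lemma}\label{LEM_group}
\begin{enumerate}
\item[(i)] If $g_n\in\Gamma$ converges strongly in $H$ to a unitary operator $g$,
and the $g_n^{\pm1}$ are uniformly bounded on $H_{k/2}$, then $g\in\Gamma$.
\item[(ii)] $\Gamma$ is a group, and it contains $e^{tA_v}$ for all $t\in\R$ and
$v\in U$.
\item[(iii)] The set $\mathfrak u$ of skew-adjoint operators $K$, bounded on $H$
and on $H_{k/2}$, such that $e^{tK}\in\Gamma$ for all $t\in\R$, is a real Lie
algebra.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inverses converge strongly too, and $g^{\pm1}$ are bounded on $H_{k/2}$
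by Fatou's lemma. For $0<r<k/2$, the inequality
$\|\psi\|_r\leq\|\psi\|^{1-2r/k}\|\psi\|_{k/2}^{2r/k}$ shows that
$g_n^{\pm1}\psi\to g^{\pm1}\psi$ in $H_r$ for $\psi\in\cD$. By uniform
boundedness, this extends to $\psi\in H_r$.

(ii) Composition is separately continuous for the strong topology, so the closure
of a semigroup is a semigroup. Hence $\Gamma$ is a group. The operator $A_v$ has
compact resolvent. By recurrence \cite[Lemma 6]{BCC}, there are $s_n\to+\infty$
with $e^{s_nA_v}\to\mathrm{Id}$ strongly. The operators $e^{tA_v}$ preserve the
graph norm of $|A_v|^{k/2}$, so they are uniformly bounded on $H_{k/2}$. The
argument of (i) then applies to $e^{(s_n\pm t)A_v}$, which are propagators for
large $n$.

(iii) The product formulas for $e^{K_1+K_2}$ and $e^{[K_1,K_2]}$ converge in
operator norm on $H$ and on $H_{k/2}$, and (i) applies.
\end{proof}

We identify a real sequence $h$ with the operator $\phi_j\mapsto h(j)\phi_j$. The
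set
\[
\fh=\{h\in\R^{\N}: e^{\ii th}\in\Gamma\text{ for all }t\in\R\}
\]
is a vector space containing $\lambda=(\lambda_j)$. The linear forms
$\mu_j:h\mapsto h(j)$ on $\fh$ are therefore distinct. For a linear form $\alpha$
on $\fh$, let
\[
P_\alpha=\{(j,l):\mu_j-\mu_l=\alpha\}.
\]
For a matrix $K_{jl}=\langle\phi_j,K\phi_l\rangle$, let $K^\alpha$ be obtained by
erasing the entries outside $P_\alpha$. We say that $K$ has \emph{degree}
$\alpha$ if $K=K^\alpha$. Such a matrix has at most one nonzero entry in each row
and column. It shifts the energy by $\alpha(\lambda)$, and satisfies
$[h,K]=\alpha(h)K$ on $\cD$ for $h\in\fh$. Degrees add under products, and the
matrices of degree $0$ are the diagonal ones.

For $E$ of degree $\alpha\neq0$, the \emph{strings} of $E$ are the connected
components of the graph on $\N$ defined by its nonzero entries. The energies
along a string form a finite or one-sided infinite arithmetic progression.

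\subsection{Averaging}\label{SEC_aver}

We use Chernoff's theorem \cite[Theorem III.5.2]{EN} in the following form. Let
$\Phi(t)$, $t\geq0$, be unitary operators with $\Phi(0)=\mathrm{Id}$. If
$(\Phi(t)\psi-\psi)/t\to K\psi$ as $t\to0$ for all $\psi$ in a core of a
skew-adjoint operator $K$, then $\Phi(1/n)^n\to e^K$ strongly.

\begin{lemma}\label{LEM_aver}
Let $v\in U$, $\alpha\neq0$ and $E=(A_v)^\alpha$.
\begin{enumerate}
\item[(i)] The diagonal of $\ii A_v$ belongs to $\fh$.
\item[(ii)] For $a\in\R$ and $z\in\C$, the operator $K=aA+zE-\bar zE^*$ is
essentially skew-adjoint on $\cD$, and $e^K\in\Gamma$. The same holds if $E$
consists of all the entries $(j,l)$ of $A_v$ with a given value
$\lambda_j-\lambda_l\neq0$.
\item[(iii)] The diagonal operator $[E,E^*]$ belongs to $\fh$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (ii) and (iii) we may assume $E\neq0$. We begin with (ii). Since $A_v$ is
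skew-adjoint and bounded from $H_1$ to $H$, we have
$|E_{jl}|\leq c\min(\lambda_j,\lambda_l)$. Thus $\ii K$ is a direct sum, over the
strings, of Jacobi matrices whose $n$th off-diagonal entry is $O(n)$. On an
infinite string the reciprocals of the moduli of these entries are not summable,
so the matrix is essentially self-adjoint by Carleman's criterion
\cite[Ch.~1]{Akh}.

Let $\cT$ be the closure of $\{e^{\ii h}:h\in\fh\}$ in the compact metrizable
group of diagonal unitary operators. By Lemma \ref{LEM_group}(i),
$\cT\subset\Gamma$. Two pairs $(j,l)$ define the same character
$\tau\mapsto\tau_j\bar\tau_l$ of $\cT$ exactly when they have the same difference
$\mu_j-\mu_l$. Let $\chi$ be the character of $P_\alpha$, and put
$f=z\bar\chi+\bar z\chi$, a real function. Orthogonality of characters for the
Haar probability gives
\begin{equation}\label{EQ_haar}
K\psi=aA\psi+\int_{\cT}f(\tau)\,\tau A_v\tau^{-1}\psi\,\mathrm d\tau,
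\qquad\psi\in\cD .
\end{equation}
The integrand is continuous with values in $H$. Partitions of $\cT$ with mesh
tending to zero give finite sums $K_m=aA+\sum_iw_i\tau_iA_v\tau_i^{-1}$, with
real $w_i$ and $\sum_i|w_i|\leq\|f\|_\infty$, such that $K_m\psi\to K\psi$ on
$\cD$. The curve
\[
\Phi_m(t)=e^{taA}\prod_i\tau_ie^{tw_iA_v}\tau_i^{-1}
\]
lies in $\Gamma$ and has derivative $K_m$ on $\cD$ at $t=0$. The norms of
$\Phi_m(t)^{\pm1}$ on $H_{k/2}$ are at most $e^{c_v\|f\|_\infty t}$.

Choose $t_m$ strictly decreasing to $0$ such that
$\|(\Phi_m(t)\phi_j-\phi_j)/t-K_m\phi_j\|\leq1/m$ for $j\leq m$ and
$0<t\leq t_m$. Set $\Phi=\Phi_m$ on $(t_{m+1},t_m]$ and $\Phi=\mathrm{Id}$
elsewhere. By Chernoff's theorem, $\Phi(1/n)^n\to e^K$ strongly. The norms of
$\Phi(1/n)^{\pm n}$ on $H_{k/2}$ are at most $e^{c_v\|f\|_\infty}$, so
$e^K\in\Gamma$. The second statement of (ii) is obtained by using $\R\lambda$
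instead of $\fh$ in the definition of $\cT$.

For (i), take $a=0$ and $f$ constant in \eqref{EQ_haar}. Then $K$ is an arbitrary
real multiple of the diagonal part of $A_v$, and the same argument applies.

For (iii), put $L=E-E^*$, $h=[E,E^*]$ and $\omega=\alpha(\lambda)\neq0$. The
operator $L$ shifts energies by $\pm\omega$, so it is bounded from $H_{m+1}$ to
$H_m$ for every $m\geq0$. Fix a positive integer $n\geq k/2$. For small real
$\eta$, the operator $A+\eta L$ is skew-adjoint on $H_1$ and is an isomorphism
from $H_{m+1}$ to $H_m$ for $m=0,\ldots,n-1$, with bounds independent of $\eta$.
Hence $(A+\eta L)^n$ has domain $H_n$, and $\|(A+\eta L)^n\psi\|$ is uniformly
equivalent to $\|\psi\|_n$. It follows that $e^{t(A+\eta L)}$ is bounded on
$H_n$, and thus on $H_{k/2}$, uniformly in $t$ and $\eta$.

By analytic perturbation theory \cite[Ch.~VII]{Kato}, for each $j$ the operator
$\ii(A+\eta L)$ has an eigenvector $\phi_j+O(\eta)$ with eigenvalue
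\[
\lambda_j+\eta^2\,\frac{\|E^*\phi_j\|^2-\|E\phi_j\|^2}{\omega}+O(\eta^3)
=\lambda_j+\eta^2\,\frac{h(j)}{\omega}+O(\eta^3).
\]
Therefore $e^{-tA/\eta^2}e^{t(A+\eta L)/\eta^2}$ converges strongly to
$e^{-\ii th/\omega}$ as $\eta\to0$. These operators belong to $\Gamma$ by (ii),
and so does their limit by Lemma \ref{LEM_group}(i).
\end{proof}

\subsection{Construction of a root system}\label{SEC_roots}

We now add Assumption \ref{ASS_2}. Weak non-degeneracy is used only in the next
lemma.

\begin{lemma}\label{LEM_mid}
If $\mu_j+\mu_l=2\mu_q$, then $j=l=q$. In particular, for $\alpha\neq0$, the
pairs in $P_\alpha$ are pairwise disjoint.
\end{lemma}

\begin{proof}
It suffices to find, for each $q$, an element of $\fh$ with a strict global
minimum at $q$. For $q=1$ we take $\lambda$. Since $S$ is connected, it is enough
to construct, for each $\{p,q\}\in S$, a permutation $\sigma$ of $\N$ that
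exchanges $p$ and $q$ and preserves $\fh$.

Let $p<q$ and $\alpha=\mu_q-\mu_p$. Let $E$ be the multiple of
$(A_\delta)^\alpha$ with $E_{qp}=1$. By weak non-degeneracy, $\{p,q\}$ is a whole
string of $E$. By Lemma \ref{LEM_aver}, $h=[E,E^*]$ belongs to $\fh$. Since
$h(q)=1$ and $h(p)=-1$, we have $\alpha(h)=2$.

Let $j_0<j_1<\cdots$ be any string. Put $y_n=|E_{j_nj_{n-1}}|^2$, with $y_0=0$,
and with $y_{d+1}=0$ if the string ends at $j_d$. Then
\[
y_n-y_{n+1}=h(j_n)=h(j_0)+2n,\qquad\text{so that}\qquad y_n=n(1-h(j_0)-n).
\]
As $y_n\geq0$, the string ends at some $j_d$, and $h(j_0)=-d$. On the span of the
string, $(E,h,E^*)$ is a representation of $\mathfrak{sl}_2$ in which $h$ has the
simple eigenvalues $2n-d$. The operator $w=\exp(\frac\pi2(E-E^*))$ conjugates $h$
to $-h$. It therefore sends $\phi_{j_n}$ to a multiple of $\phi_{j_{d-n}}$.

Let $\sigma$ be the involution that reverses every string. By Lemma
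\ref{LEM_aver}(ii), $w\in\Gamma$. For $h'\in\fh$ we get
$e^{\ii t\,h'\circ\sigma}=we^{\ii th'}w^{-1}\in\Gamma$, so
$h'\circ\sigma\in\fh$.
\end{proof}

The complex Lie algebra $\mathfrak l=\mathfrak u+\ii\mathfrak u$ is stable under
adjoints, and its skew-adjoint part is $\mathfrak u$. Let $\cR$ be the countable
set of forms $\alpha\neq0$ such that $\mathfrak l$ contains a nonzero operator of
degree $\alpha$.

\begin{lemma}\label{LEM_rootvec}
For $\alpha\in\cR$, the elements of $\mathfrak l$ of degree $\alpha$ are the
multiples of one operator $E_\alpha$, whose entries have modulus one on the whole
of $P_\alpha$. If $v\in U$, $\alpha\neq0$ and $(A_v)^\alpha\neq0$, then
$\alpha\in\cR$ and $(A_v)^\alpha$ is a multiple of $E_\alpha$.
\end{lemma}

\begin{proof}
Suppose that $E$ has degree $\alpha\neq0$ and that $h=[E,E^*]$ belongs to $\fh$.
Since the pairs of $P_\alpha$ are disjoint,
\begin{equation}\label{EQ_modulus}
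2|E_{jl}|^2=h(j)-h(l)=\alpha(h)\qquad\text{for every }(j,l)\in P_\alpha .
\end{equation}
This applies to every $E\in\mathfrak l$ of degree $\alpha$, because
$\ii[E,E^*]\in\mathfrak u$. Such an operator vanishes as soon as one of its
entries in $P_\alpha$ does, which proves the first claim. By Lemma
\ref{LEM_aver}(iii), \eqref{EQ_modulus} also applies to $E=(A_v)^\alpha$. This
operator and its adjoint are thus bounded on $H$. They are bounded on $H_{k/2}$
as well, since they shift the energy by a fixed amount. By Lemma
\ref{LEM_aver}(ii), $E\in\mathfrak l$.
\end{proof}

Choose $E_{-\alpha}=E_\alpha^*$ and put $h_\alpha=[E_\alpha,E_{-\alpha}]\in\fh$.
This sequence equals $1$ at the first entries of the pairs of $P_\alpha$, $-1$ at
the second entries, and $0$ elsewhere. Define $\fg$, $\cR_F$ and $\fg_F$ from
these operators as in Section \ref{SEC_models}. By Lemma \ref{LEM_rootvec}, $\fg$
and $\fg_F$ are Lie algebras. The same lemma and the connectedness of $S$ show
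that
\begin{equation}\label{EQ_cyclic}
\text{each $\phi_j$ is, up to a phase, a product of operators $E_\alpha$ applied
to $\phi_1$.}
\end{equation}

\begin{lemma}\label{LEM_finite}
For finite $F\subset\cR$, the algebra $\fg_F$ is finite dimensional and
semisimple, with root system $\cR_F$ and coroots $h_\alpha$. For every $h\in\fh$
there is a real combination $h_F$ of these coroots such that
$\alpha(h_F)=\alpha(h)$ for all $\alpha\in\cR_F$.
\end{lemma}

\begin{proof}
Suppose that $\beta,\gamma\in\cR$ agree on every $h_\alpha$, $\alpha\in\cR$. Then
$\beta(h_\gamma)=2$, so $h_\gamma(j)=1$ and $h_\gamma(l)=-1$ for
$(j,l)\in P_\beta$. By symmetry, $h_\beta=h_\gamma$. Both $P_\beta$ and
$P_\gamma$ then define increasing bijections from $\{h_\beta=-1\}$ onto
$\{h_\beta=1\}$. There is only one such bijection between two subsets of $\N$, so
$\beta=\gamma$.

View the $h_\alpha$, $\alpha\in\cR$, as linear forms on $\mathrm{span}\,F$. At
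most $|F|$ of them span all the others, and they take values in
$\{0,\pm1,\pm2\}$ on $\cR_F$. By the previous paragraph, $|\cR_F|\leq5^{|F|}$.
Hence $\fg_F$ is finite dimensional.

The adjoint group of the skew-adjoint part of $\fg_F$ preserves the operator
norm, so it preserves an inner product, and $\fg_F$ is reductive. The relations
$[h_\alpha,E_\alpha]=2E_\alpha$ and $[E_\alpha,E_{-\alpha}]=h_\alpha$ show that
$\fg_F$ equals its derived algebra. It is thus semisimple. The span of the
$h_\alpha$, $\alpha\in\cR_F$, is abelian, acts diagonally on $\fg_F$ and is its
own centralizer. It is therefore a Cartan subalgebra.

For $h\in\fh$, the derivation $[h,\cdot]$ of $\fg_F$ is inner, vanishes on this
Cartan subalgebra and has real eigenvalues. It is thus given by a real
combination $h_F$ of the coroots. In particular, restriction to the Cartan
subalgebra is injective on $\mathrm{span}\,F$, and it identifies $\cR_F$ with the
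root system of $\fg_F$.
\end{proof}

\subsection{Identification of the model}\label{SEC_ident}

By Lemma \ref{LEM_finite}, $\cR$ is a reduced locally finite root system. Such a
system is a direct sum of irreducible ones, and an infinite irreducible one is
isomorphic to $\mathsf A_J$, $\mathsf B_J$, $\mathsf C_J$ or $\mathsf D_J$ for an
infinite set $J$ \cite[\S3 and Theorem 8.4]{LN}.

\begin{proof}[Proof of Theorem \ref{THE_class}]
\emph{Choice of the factors.} The number $\nu(\alpha)=h_\alpha(1)$ depends
linearly on the coroot and belongs to $\{0,\pm1\}$. It equals $-1$ exactly when
$E_\alpha\phi_1\neq0$. The function $\nu$ does not vanish identically on any
irreducible component of $\cR$. Otherwise the corresponding ideal of $\fg$ would
annihilate $\phi_1$, and hence all of $\cD$ by \eqref{EQ_cyclic}. Call $\alpha$
positive if $\alpha(\lambda)>0$, and negative otherwise. Since $\phi_1$ has the
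least energy,
\begin{equation}\label{EQ_lowest}
E_\alpha\phi_1=0\quad\text{and}\quad\nu(\alpha)\geq0
\qquad\text{for negative }\alpha .
\end{equation}

To a finite component we attach the irreducible representation with lowest weight
$\nu$, which is minuscule. On an infinite component, $\nu$ is the pairing of the
coroots with some $x\in\R^J$.

For $\mathsf A_J$, all the differences $x_j-x_l$ lie in $\{0,\pm1\}$ and $x$ is
not constant. So $x$ takes two values differing by one. This is the weight of
$e_\emptyset$ in ($\mathsf A$), with $J_-$ the set where $x$ is larger.

In the other cases, all the numbers $\pm x_j\pm x_l$, $j\neq l$, lie in
$\{0,\pm1\}$. After changing the signs of some $\epsilon_j$, either
$x=-\epsilon_j$ for one $j$, or all the coordinates of $x$ equal $-1/2$. In the
first situation, the vectors $E_{\epsilon_j\pm\epsilon_l}\phi_1$, $l\neq j$, are
nonzero and lie on distinct levels. Their energies above $\lambda_1$ are the
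positive numbers $(\epsilon_j\pm\epsilon_l)(\lambda)$, and the sum of these two
numbers does not depend on $l$. This puts infinitely many eigenvalues in a
bounded interval, which is impossible. In the second situation $\mathsf C_J$ is
excluded, because $\nu(2\epsilon_j)=-1/2$. What remains is the weight of
$e_\emptyset$ in ($\mathsf B$) or ($\mathsf D$).

The product of these factors is a model with root system $\cR$. Denoting its
operators by primes, we have $h'_\alpha\xi=\nu(\alpha)\xi$.

\emph{The unitary identification.} For finite $F$, the isomorphism theorem for
semisimple Lie algebras gives an isomorphism $\fg_F\to\fg'_F$ that sends
$E_{\pm\alpha}$ to $E'_{\pm\alpha}$ for $\alpha$ in a base of $\cR_F$. It
commutes with adjoints, as it does so on these generators. Hence it sends
$h_\alpha$ to $h'_\alpha$, and $E_\alpha$ to $z_\alpha E'_\alpha$ with
$|z_\alpha|=1$, for all $\alpha\in\cR_F$. Let $F$ increase to $\cR$, and extract
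a subsequence along which each $z_\alpha$ converges. The limit is an isomorphism
$\pi:\fg\to\fg'$ commuting with adjoints.

By \eqref{EQ_lowest} and (M2), $E'_\alpha\xi=0$ for negative $\alpha$. Let $X$
belong to the enveloping algebra of $\fg$. By the Poincar\'e--Birkhoff--Witt
theorem, $X$ is a combination of monomials with the positive root vectors on the
left, the coroots in the middle and the negative root vectors on the right. Only
monomials made of coroots contribute to $\langle\phi_1,X\phi_1\rangle$ or to
$\langle\xi,\pi(X)\xi\rangle$, so these two numbers are equal. Applied to $X^*X$,
this shows that $X\phi_1\mapsto\pi(X)\xi$ is well defined and isometric. By
\eqref{EQ_cyclic}, (M2) and (M3), it extends to a unitary map onto the model,
which sends each $\phi_j$ to a multiple of a basis vector. It transforms
$E_\alpha$ into a unit multiple of $E'_\alpha$.

\emph{Properties (T1) and (T2).} Since $E_\alpha\in\mathfrak l$, we have
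$\cK\subset\Gamma$, which gives (T2). For (T1), let $v\in U$ and let $h\in\fh$ be
the diagonal of $\ii A_v$. For a finite symmetric set $F\subset\cR$, define
\[
K_F=-\ii\big(h_F+h(1)-h_F(1)\big)+\sum_{\alpha\in F}(A_v)^\alpha .
\]
Up to an imaginary constant, $K_F$ lies in the real Lie algebra generated by the
operators $zE_\alpha-\bar zE_\alpha^*$. So $e^{tK_F}$ belongs to the strongly
closed group of unitary operators generated by $\cK$ and the phases.

Fix $j$ and let $F$ increase to $\cR$. By \eqref{EQ_cyclic}, $\mu_j-\mu_1$ is a
sum of roots, so eventually $h_F(j)-h_F(1)=h(j)-h(1)$. By Lemma
\ref{LEM_rootvec}, the vectors $(A_v)^\alpha\phi_j$, $\alpha\in\cR$, exhaust the
off-diagonal components of $A_v\phi_j$. Therefore $K_F\phi_j\to A_v\phi_j$. Since
$\cD$ is a common core, $e^{tK_F}\to e^{tA_v}$ strongly
\cite[Theorems VIII.21 and VIII.25]{RS}. This proves (T1).
\end{proof}

The same list is forced by the mere possibility of transfers between eigenstates
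in the energy norm, whatever hypothesis is used to obtain them.

\begin{proposition}\label{PRO_energy}
Let Assumption \ref{ASS_1} hold with $k=0$. Suppose that for every $q$ there is a
propagator $\Upsilon$ with
$\|\Upsilon\phi_q\|_{1/2}^2<(\lambda_1+\lambda_2)/2$. Then the system has the
type of some model, with $r=0$ in (T2).
\end{proposition}

\begin{proof}
Assumption \ref{ASS_2} was used only for Lemma \ref{LEM_mid} and for
\eqref{EQ_cyclic}. The operator $\Upsilon^{-1}A\Upsilon$ has domain $D(A)$ and
generates a subgroup of $\Gamma$. Since $k=0$, the proof of Lemma
\ref{LEM_aver}(i) applies to it, and $h(j)=\|\Upsilon\phi_j\|_{1/2}^2$ defines an
element of $\fh$. For $j\neq l$, the vectors $\Upsilon\phi_j$ and
$\Upsilon\phi_l$ are orthonormal, so $h(j)+h(l)\geq\lambda_1+\lambda_2>2h(q)$.
This gives Lemma \ref{LEM_mid}.

A connected component of the graph of nonzero entries of the $A_v$, $v\in U$,
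spans a closed subspace invariant under the propagators. If the component did not
contain level $1$, the energy would stay at least $\lambda_2$ in that subspace,
contrary to the hypothesis. The graph is thus connected, and Lemma
\ref{LEM_rootvec} gives \eqref{EQ_cyclic}.
\end{proof}

\subsection{Superpositions and simultaneous controllability}\label{SEC_dich}

\begin{proof}[Proof of Theorem \ref{THE_dich}]
We use the model just constructed. If $\phi_p$ and $\phi_q$ are adjacent, every
unit vector of their span belongs to $\cK\phi_j$ for every $j$, and (T2) gives
(a). Otherwise, Lemma \ref{LEM_casimir} and (T1) give (b), since
$\phi_j\in\cK\phi_p$. The two properties exclude each other.

Let $\{p,q\}$ be a transition and $\alpha=\mu_q-\mu_p$. By Lemma
\ref{LEM_rootvec}, $\phi_p$ and $\phi_q$ are adjacent, and every pair of
$P_\alpha$ is a transition with the same gap. So the rank of $E_\alpha$ is at
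most the number of transitions with this gap.

If all pairs satisfy (a), the model is standard by Lemma \ref{LEM_standard}(i).
If one transition is non-resonant, some ladder operator has rank one, and the
model is standard by Lemma \ref{LEM_standard}(ii). Suppose now that each gap of
$S$ is shared by finitely many transitions. Since $S$ is connected, every factor
is changed by some element of $S$, and therefore has a ladder operator of finite
rank. By Lemma \ref{LEM_standard}(ii), every factor is standard and has a finite
dimensional complement. Hence there is only one factor.

For the standard model all pairs are adjacent. Let $\psi_1,\ldots,\psi_N\in H_r$
be orthonormal. Project them on the first $M$ eigenvectors and apply the
Gram--Schmidt process. The resulting family converges to the original one in
$H_r$ as $M\to\infty$. For large $M$ it is the image of
$\phi_1,\ldots,\phi_N$ by an element of $SU(M)\subset\cK$. Property (T2)
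concludes the proof.
\end{proof}

\subsection{Realization of the models}\label{SEC_real}

\begin{proof}[Proof of Theorem \ref{THE_ex}]
\emph{Construction.} The model has infinitely many simple roots $\alpha_n$. Put
$E_n=E_{\alpha_n}$, and choose rationally independent numbers
$\omega_n\in(n,n+1)$. The weight of a basis vector differs from that of $\xi$ by
a finite sum $\sum m_n\alpha_n$ with integers $m_n\geq0$. Give this vector the
energy $1+\sum m_n\omega_n$. These energies are distinct, and finitely many lie
below any bound. This defines $A$ and the $\phi_j$, with $\phi_1=\xi$. Let
\[
X=\sum_{n\geq1}2^{-n}E_n,\qquad B=X-X^*,\qquad C=\ii Z(X+X^*)Z,
\]
where $Z=\mathrm{diag}(-1,1,1,\ldots)$.

The norms of $E_n$ and $E_n^*$ on $H_s$ are at most $(n+2)^s$. Thus $B$ and $C$
are skew-adjoint, and bounded on every $H_s$. It follows that
$D(|A+v_1B+v_2C|^s)=H_s$ for real $v_1,v_2$, by induction for integer $s$ and by
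interpolation otherwise. The remaining conditions of Assumption \ref{ASS_1} and
of \cite[Assumption 1]{BCC} follow directly from boundedness on $H$ and on
$H_{k/2}$.

For $\delta\neq0$ we have $B+\delta C=Y_\delta-Y_\delta^*$, with
$Y_\delta=X+\ii\delta ZXZ$. Put $\zeta=1+\ii\delta$. The first row of $X$
vanishes, so
\begin{equation}\label{EQ_Y}
Y_\delta\phi_1=\bar\zeta X\phi_1,\qquad Y_\delta\phi_l=\zeta X\phi_l\quad(l>1).
\end{equation}

\emph{Proof of (i).} The transitions are the pairs joined by some $E_n$, and they
connect all the levels by (M3). Those with gap $\omega_n$ are the pairs of $E_n$,
which are disjoint by (M2). This is Assumption \ref{ASS_2}.

The unitary operator $\Theta=\mathrm{diag}(\zeta/\bar\zeta,1,1,\ldots)$ commutes
with $A$, and $\Theta^{-1}Y_\delta\Theta=\zeta X$ by \eqref{EQ_Y}. After
conjugation by $\Theta$, the two generators of the system are
\[
A\qquad\text{and}\qquad A+\delta\sum_n2^{-n}(\zeta E_n-\bar\zeta E_n^*).
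\]
The entries with energy difference $\omega_n$ form a nonzero multiple of $E_n$.
By Lemma \ref{LEM_aver}(ii), $zE_n-\bar zE_n^*\in\mathfrak u$ for all $z$. By
(M3) and Lemma \ref{LEM_group}(iii), $\cK\subset\Gamma$, which is (T2).

By (M1), there is a real combination $h_N$ of coroots with
$\alpha_n(h_N)=\omega_n$ for $n\leq N$. For each $j$, we have
$h_N(j)+1-h_N(1)=\lambda_j$ for large $N$. Truncating the series as well, we see
that both generators are limits on $\cD$ of skew-adjoint elements of
$\fg+\C\,\mathrm{Id}$. Property (T1) follows as in the proof of Theorem
\ref{THE_class}. If the model is not standard, Lemmas \ref{LEM_standard}(i) and
\ref{LEM_casimir} give \eqref{EQ_bound} for some pair.

\emph{Proof of (ii).} Let $U$ contain the distinct values $0,\delta,\delta'$. We
apply Theorem \ref{THE_class} to this control set, with $k$ arbitrarily large,
and use the corresponding $\fh$ and $\cR$. Take a transition $\{1,q\}$ and put
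$\alpha=\mu_q-\mu_1$. By Lemma \ref{LEM_rootvec}, the entries of $A_\delta$ and
$A_{\delta'}$ are nonzero on $P_\alpha$, and their ratio is constant there. These
entries raise the energy, so they are entries of $\delta Y_\delta$ and
$\delta'Y_{\delta'}$. By \eqref{EQ_Y}, the ratio equals
\[
\frac{\delta(1-\ii\delta)}{\delta'(1-\ii\delta')}
\]
at $(q,1)$, and the conjugate of this number at any other pair of $P_\alpha$.
This number is not real, so $P_\alpha=\{(q,1)\}$. Thus $E_\alpha$ has rank one,
and the new model is standard by Lemma \ref{LEM_standard}(ii). We conclude as in
Section \ref{SEC_dich}.
\end{proof}

\section{EXAMPLES}\label{SEC_ex}

\subsection{A rectangle with an arbitrary bounded polarizability}\label{SEC_rectangle}

Consider \eqref{EQ_pde} on $\Omega=(0,\pi)\times(0,\pi/\rho)$, where $\rho>0$ and
$\rho^2$ is irrational. We take Dirichlet conditions, $V=0$,
$W_1=\cos x_1+\cos\rho x_2$, and any real $W_2\in L^\infty(\Omega)$. The
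eigenfunctions $\phi_{m,n}$ are proportional to $\sin(mx_1)\sin(n\rho x_2)$, and
the eigenvalues $m^2+\rho^2n^2$ are simple. Assumption \ref{ASS_1} holds with
$k=0$.

The potential $W_1$ couples $(m,n)$ with $(m+1,n)$ and with $(m,n+1)$. For
$\delta$ outside a countable set containing $0$, so does $W_1+\delta W_2$. Three
squares in arithmetic progression cannot begin or end with two consecutive
squares, because no two squares differ by $2$. Hence every other pair of levels
with the same gap as one of these transitions, coupled or not, is disjoint from
it. Assumption \ref{ASS_2} holds, although each gap of the chain is repeated
infinitely often.

\begin{proposition}
Let $\delta$ be outside this countable set and let $U\supset\{0,\delta\}$. If
$W_2$ has the form $f(x_1)+g(x_2)$, then \eqref{EQ_bound} holds for the levels
$(1,1)$ and $(2,2)$. Otherwise the system is simultaneously approximately
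controllable in $L^2(\Omega)$.
\end{proposition}

\begin{proof}
In the first case the propagators preserve the closed set of product functions.
It does not contain $(\phi_{1,1}+\phi_{2,2})/\sqrt2$, so alternative (b) of
Theorem \ref{THE_dich} holds.

In the second case, $W_2$ has a nonzero coefficient on
$\cos(ax_1)\cos(b\rho x_2)$ for some integers $a,b\geq1$. As $m,n\to\infty$, the
matrix element of $W_1+\delta W_2$ between $(m,n)$ and $(m+a,n+b)$ tends to a
nonzero multiple of this coefficient. So some transition changes both indices. A
nonzero integer is a difference of two squares in finitely many ways, so the gap
of this transition occurs finitely many times. By Lemmas \ref{LEM_rootvec} and
\ref{LEM_standard}(ii), the model is $\ell^2\otimes\C^d$ for some finite $d$,
with a standard first factor.

Suppose $d>1$, and fix a ladder operator $E$ of the part $\C^d$. It shifts the
energy by a fixed nonzero amount. The levels it moves therefore lie in finitely
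many rows or columns of $\N^2$, and only $O(\sqrt\Lambda)$ of them have energy
below $\Lambda$. On the other hand, the levels split into groups of $d$, one for
each basis vector of $\ell^2$. Each group contains a level moved by $E$. The
energy spread of a group is uniformly bounded, because $\C^d$ has finitely many
roots. The total number of levels below $\Lambda$ would then be
$O(\sqrt\Lambda)$, whereas it is of order $\Lambda$. Hence $d=1$, and the model
is standard.
\end{proof}

For $W_2=0$, the system is bilinear and $B$ is bounded on every $H_s$. This is
the counterexample to the wording of \cite[Propositions 5 and 9]{survey}
mentioned in the introduction.

\subsection{A triangle}

Let $V_0$ and $w$ be bounded real functions on $(0,\pi)$. Suppose that the
Dirichlet eigenvalues $\kappa_j$ of $-\partial_x^2+V_0$ are positive and
rationally independent, and that the normalized eigenfunctions satisfy
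$\langle f_j,wf_{j+1}\rangle\neq0$ for all $j$. Consider \eqref{EQ_pde} on
$\Omega=\{0<x_1<x_2<\pi\}$, with Dirichlet conditions, $V=V_0(x_1)+V_0(x_2)$ and
$W_1=W_2=w(x_1)+w(x_2)$.

Odd reflection across the diagonal identifies $L^2(\Omega)$ with
$\bigwedge^2L^2(0,\pi)$. The eigenvectors are the $f_j\wedge f_l$, $j<l$, with
simple eigenvalues $\kappa_j+\kappa_l$. The pairs with gap
$\kappa_{j+1}-\kappa_j$ are exactly $\{f_j\wedge f_l,\,f_{j+1}\wedge f_l\}$ for
$l\notin\{j,j+1\}$, and they are disjoint. For $\delta>0$ they are transitions,
and as $j$ varies they connect all the levels. Assumptions \ref{ASS_1} (with
$k=0$) and \ref{ASS_2} hold.

The propagators preserve the closed set of decomposable vectors $f\wedge g$,
which does not contain $(f_1\wedge f_2+f_3\wedge f_4)/\sqrt2$. By Theorem
\ref{THE_dich}, \eqref{EQ_bound} holds for these two levels. A fermionic
obstruction thus occurs for a single particle in a planar domain, with
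multiplication operators as potentials.

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

Under the hypotheses of \cite[Theorem 3]{BCC}, the closure of the set of
propagators is described, up to a phase, by one of the models, and every infinite
dimensional model occurs. Transfers between eigenstates can always be upgraded to
superpositions of two coupled levels. They can be upgraded to simultaneous
approximate controllability exactly when the model is standard, and one
non-resonant transition ensures this. In every other case, some pair of levels
satisfies the sharp bound \eqref{EQ_bound}.

\subsection{Future Works}

The proofs use recurrence and second order effects, so they give no estimate of
the time or of the $L^1$ norm of the controls. The operators of Theorem
\ref{THE_ex} are abstract, and we have not determined which models come from
multiplication operators in \eqref{EQ_pde}. It would also be natural to classify
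the systems with simple spectrum and connected couplings without any
non-degeneracy. The list would then have to include the harmonic oscillator.

\end{document}
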